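# Power–Strategy Dynamics on Balanced Signed Networks: A Stretched-Exponential Lower Bound on the Convergence Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Li, and Mei proved that their coevolutionary power–strategy dynamics on signed networks reach an equilibrium almost surely. We show that this cannot be strengthened to convergence in time polynomial in the number of countries $n$ and the power cap $K$. For every sufficiently large $n$, we construct a structurally balanced network, a cap $K\le n^2$, and an initial state with the following property. Under uniform random activation, with probability at least $1-\exp(-n^{\gamma})$, one country passes from safety to danger at least $\exp(n^{\gamma})$ times. Here $\gamma>0$ is a small absolute constant. In contrast, every state has a feasible path of polynomial length to an equilibrium. The expected convergence time is therefore at most exponential in a polynomial of $n$ and $K$.

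## I. Introduction

### A. Background and motivation

In the coevolutionary power–strategy (COPS) dynamics of Zhang, Li, and Mei [1], countries divide their power between supporting friends and attacking enemies. Safe countries gain power, and countries in danger lose it. The main dynamic result of [1] is almost-sure convergence to an equilibrium, which justifies comparing networks through their steady states.

A steady state is informative only if it is reached in a reasonable time, and the model gives reasons to expect that it is. Enemies cannot push a country into danger, and they tend to withdraw unnecessary attacks. A country that is out of danger and receives no support is never in danger again. We show that these features do not guarantee fast convergence, even on structurally balanced networks.

### B. Literature review

Power-allocation games on signed networks are due to Li and Morse [2], [3]. The COPS dynamics were introduced in [1], whose Theorem 3 proves convergence by constructing a path to an equilibrium from every state. That theorem gives no bound on the time needed. We know of no earlier superpolynomial lower bound for this model.

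The closest analogue comes from matching markets. Roth and Vande Vate [4] proved that random better responses reach a stable matching almost surely, and Ackermann et al. [5] showed that this can take exponential time. Penna and Viennot [6] proved an exponential lower bound for network games with simultaneous updates. These constructions do not carry over directly, because in the COPS dynamics the players' budgets evolve and each move is uniform over a large set of allocations. Our last step uses the exponential drift method of Hajek [7].

### C. Statement of contributions

The main contribution is a lower bound of $\exp(n^{\gamma})$ on the convergence time, for a balanced network with $K\le n^2$ and a prescribed initial state. Activation is uniform, and the rules of [1] are unchanged. The bound counts changes of safety state, so it also applies if only the safety states are required to settle.

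We complement it with upper bounds obtained from the monotonicity lemmas of [1]. They show that the lower bound is optimal up to the polynomial in the exponent. They also show that any such example must start with some support or some danger.

### D. Organization

Section II recalls the model and states the results. Section III constructs the network, and Section IV analyzes it. Section V concludes. Four technical proofs are given in the appendices.

## II. Dynamic model and main results

### A. Basic notations and definitions

There are $n$ countries, and two countries are friends, enemies, or unrelated. The network is *structurally balanced* if it splits into two camps, with all friendships inside camps and all enmities between them.

Country $i$ has power $p_i\in\{0,\dots,K\}$. It divides this power into nonnegative integers $x_{ij}$ among itself and its neighbors. Let $o_i$ be the total that $i$ gives to its friends, $\sigma_i$ the total it receives from its friends, and $y_i$ the total attack on it. The self-allocation $x_{ii}$ enters none of these sums. The safety value of [1] is then
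$$s_i=p_i-o_i+\sigma_i-y_i .$$
Country $i$ is *safe*, *precarious*, or *in danger* when $s_i$ is positive, zero, or negative, respectively. Its *deficit* is $D_i=\max\{0,-s_i\}$, and its *dependence* is $R_i=\sigma_i+D_i$.

A neighbor $j$ is *favorable* to $i$ if it is a friend with $s_j\ge0$ or an enemy with $s_j\le0$. The *count* of $i$ is its number of favorable neighbors. Its utility is its count, plus $n+1$ if $s_i\ge 0$.

The *cost* of $j$ to $i$ is the least $x_{ij}$ that makes $j$ favorable, given the other countries' allocations. To *complete* $j$ is to allocate this amount to it.

### B. Model setup: the COPS dynamics

At each step, a uniformly random country $i$ is activated. Its power changes by $\operatorname{sgn}(s_i)$, truncated to $[0,K]$. It then chooses an allocation of the new power uniformly from the set given by the following rules. Utilities are compared with their values before the step.

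- **Rule 1.** The allocation to a favorable neighbor cannot increase. The allocation to any other neighbor cannot exceed its cost.
- **Rule 2.** If some such allocations increase the utility, they form the candidate set.
- **Rule 3.** Otherwise, the candidates are those that preserve the utility, keep every support unchanged, and increase no attack. If there are none, all those that preserve the utility are candidates.
- **Rule 4.** If there is still no candidate, every allocation obeying Rule 1 is one.

An *equilibrium* is a state that no activation can change. Let $T$ be the number of steps until an equilibrium is reached.

A country that is not in danger always uses Rule 2 or the first case of Rule 3, and its move leaves it out of danger. Together with Rule 1, this gives the following fact.

**Fact 1.** A country can enter danger only through a withdrawal of support. Its dependence $R_i$ can increase only when it is activated while in danger, and then by at most one plus the new value of $o_i$.

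### C. Bounds on the convergence time

**Theorem 1 (Stretched-exponential lower bound).** Let $\gamma=10^{-5}$. For every sufficiently large $n$, there exist a structurally balanced network on $n$ countries, a cap $K\le n^2$, and an initial state with no country in danger, such that the following holds. With probability at least $1-\exp(-n^\gamma)$, there are at least $\exp(n^\gamma)$ disjoint time intervals in each of which country 1 starts safe and ends in danger. In particular, $T\ge\exp(n^\gamma)$ with at least this probability.

**Theorem 2 (Upper bounds).** Consider any network and any cap $K$, and let $N=(n+1)(nK+1)^2$.

1. Every state has a feasible path of length at most $N$ to an equilibrium, and $\mathbb E T\le N\,(n(K+1)^n)^{N}$.
2. If initially no country is in danger and no country supports another, then $\mathbb ET\le 2n(n+1)(nK+1)$.

*Proof of Theorem 2.* We use two results of [1].

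- By its Lemma 5, a move by a country not in danger never lowers the number $N_p$ of precarious countries. It raises the number of *other* precarious countries by at least the mover's utility gain.
- By its Lemma 2, if any country is in danger, then some country in danger is attacked by a country not in danger.

Every state-changing move by a country not in danger increases the triple $(N_p,-\sum_i o_i,\sum_i x_{ii})$ lexicographically. Under Rule 2, either $N_p$ increases, or the mover goes from precarious to safe and thus lowers $o_i$. Under Rule 3, supports are unchanged and $x_{ii}$ increases.

Hence at most $N$ such moves lead to a state where none is available. No country is in danger there, since otherwise the attacker given by [1, Lemma 2] could improve or withdraw one unit. This state is therefore an equilibrium. Each feasible move has probability at least $1/(n(K+1)^n)$, which proves Statement 1.

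In Statement 2, the hypothesis persists by Rule 1 and Fact 1. The state therefore changes at most $(n+1)(nK+1)$ times. Outside equilibrium, each step changes it with probability at least $1/(2n)$. ∎

The proof of Theorem 1 has three parts:

1. Build a network in which four countries occasionally lose support or are relieved of attack.
2. Cut the trajectory into short cycles, in which two such disturbances rarely coincide.
3. Show that the resources driving the disturbances are replenished for exponentially many cycles.

## III. Construction: a balanced network with recurrent conflict

### A. Network setup

Let $\ell$ be a large power of two, and set
$$M=\ell^{50},\qquad L=\ell^7,\qquad B=50\log_2M,\qquad \delta=2^{-B}=M^{-50},$$
$$F=M^{700},\qquad Z=M^{701},\qquad C=Z/\delta^2=M^{801},\qquad K=16C-B .$$
Asymptotic notation refers to $\ell\to\infty$, with absolute constants. A probability is *negligible* if it is $e^{-\Omega(\ell)}$.

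*Passive countries.* A *sponsor* has power $K$ and a single neighbor. That neighbor is a friend, to which it gives a prescribed amount.

A *target of price $v\le3K$* has power $K$ and receives a total of $v$ from at most three sponsors. It gives all its power to a private friend, its *hostage*. The hostage has power $0$ and is attacked with $K$ by a private enemy of power $K$, its *guard*. The safety value of the target is thus $v$ minus the attack on it.

*Active countries.* There are four *clients*, numbered $1,\dots,4$. The pairs $\{1,2\}$ and $\{3,4\}$ are friends, called *twins*. Write $\bar c$ for the twin of $c$, and let $c\mapsto c^*$ exchange $1$ with $3$ and $2$ with $4$.

Each client $c$ has its own enemy $A_c$, its *attacker*, and its own $M$ friends, its *patrons*. The remaining relations are listed below.

| Target | Number | Price | Enemies of the target |
|---|---|---|---|
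| fuel target | $F$ per client | $1$ | the client |
| decoy | $Z-1$ per client, $\ell$ per patron | $2K$ | that client or patron |
| patron channel | 2 per patron | $40C$ | the patron, its client, one *helper*, two *amplifiers* |
| attacker channel | 2 per attacker | $19C$ | the attacker, one *amplifier* |
| cell | 31 per amplifier | $C$ | the amplifier and its *driver* |

Each helper and each amplifier belongs to a single channel. Client $c$ is the driver of the amplifiers on its patrons' channels. Client $c^*$ is the driver of the amplifiers on the channels of $A_c$.

Attackers, patrons, helpers, and amplifiers are called *operators*. Each has power $K$ and receives $K$ from its own sponsor. There are $O(M)$ operators, including at most $17M$ amplifiers, and $\Theta(Z)$ countries in total.

*Balance.* Put clients $1,2$ in one camp and $3,4$ in the other. Patrons, with their helpers and amplifiers, join their client. The attacker $A_c$ and its amplifiers join $c^*$. All enemies of a target now lie in one camp, and the target joins the other. Sponsors and hostages join their friends, and each guard joins the camp opposite its hostage. The network is therefore balanced.

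*Initial state.* Each client has power $Z$. Exactly $L$ of its patrons give it one unit each, and its attacker attacks it with $Z+L$. Each amplifier allocates $C$ to each of 15 of its cells. All remaining power is self-allocated. No country is in danger.

**Lemma 1 (Passive countries).** While clients' powers and patrons' supports are below $K$, every operator has safety value above $K$. During this time, no sponsor, target, hostage, or guard changes its power or allocation.

*Proof.* The first claim follows from the operators' sponsors. By Fact 1, no passive country enters danger while the passive allocations stay fixed. Sponsors and guards have maximal utility, and Rule 3 fixes their allocations. Hostages are precarious and have no power.

The only enemy that a target could make favorable is a client, and each target has at most one client as an enemy. Attacking that client would endanger the hostage. The target therefore cannot improve, and Rule 3 fixes its allocation. ∎

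### B. The mechanism

The following outline motivates the construction and is not used in the proofs.

Suppose a patron withdraws one unit of support. Usually another patron replaces it at once. If the client moves first, it loses one unit of power, and two units of support come back. If the attacker moves first, it cancels the deficit with probability $1/2$. These two orders are equally likely, so the client's dependence grows on average.

The client regains power when its attacker is drawn away. Patrons and attackers are drawn away by their channels, which become affordable only after rare fluctuations in the clients' allocations. The clients keep fluctuating because they always have further fuel targets to complete. A client occasionally saves itself by withdrawing support from its twin, and in doing so it releases its accumulated fuel targets.

### C. The moves of a client

A client *holds* a fuel target if it allocates one unit to it. An *escape* is a move by which a client takes itself out of danger.

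**Lemma 2 (Moves of a client).** Suppose an activated client has updated power $p\in[0.9Z,1.1Z]$ and holds $k_0\le0.8F$ fuel targets. Put $q=p/(p+Z)$. Let $z$ be the vector of its new allocations to its twin, cells, and channels, and let $|z|$ be their sum. Let $k$ be the new number of fuel targets held.

1. Except with negligible probability, $|z|\le F$, the twin receives at most $\ell$, and $k\le\max\{k_0,F/2\}+260M$. With the same exception, $k\le F/2+\ell$ if the move is an escape.
2. For every set $I$ of coordinates and every vector $t$,
$$\Pr(z_I=t,\ |z|\le F)\le31^{|I|}q^{|t|}.$$
3. Suppose $|I|=O(1)$, $|t|\le\ell$, and $t$ obeys Rule 1. Suppose also that either $t$ gives nothing to the twin, or the client is in danger and currently supports no one. Then $\Pr(z_I=t)=\Omega(q^{|t|})$.

The proof is in Appendix I.

## IV. Convergence-time analysis

Give every country an independent Poisson clock of rate one. The resulting sequence of activations is exactly the uniform activation sequence. By Lemma 1, only the clocks of clients and operators matter.

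### A. Decomposition into cycles

An amplifier is *ignited* whenever a move of its driver allocates a total of at least $B$ to its cells. It is *dormant* if it allocates $C$ to each of 15 cells and its driver's total on its cells is less than $B$.

For $|j|\le3$, define $\pi_j$ by
$$\bigl(\pi_j/(\pi_j+Z)\bigr)^B=M^j\delta .$$
Equivalently, $\pi_j/(\pi_j+Z)=2^{-1+j/50}$. Hence $\pi_0=Z$, all $\pi_j$ lie in $[0.92Z,1.09Z]$, and consecutive values differ by $\Omega(Z)$.

**Definition 1 (Quiet and good states).** A state is *quiet* if:

- every client is precarious and gives nothing to its twin;
- every amplifier is dormant and allocates nothing to its other 16 cells;
- no operator allocates anything to a channel.

A quiet state is *good* if every client $c$ holds at most $0.7F$ fuel targets and satisfies
$$\pi_{-3}\le p_c\le\pi_3,\qquad 1\le\sigma_c\le M^{220}.$$

The initial state is good.

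**Definition 2 (Cycles and failures).** A *cycle* starts at a good state. It ends at the first quiet state at or after the next activation of a client. It *fails* if any of the following occurs:

- (F1) it lasts longer than $5\ell^2$, or some client or operator is activated more than $\ell^3$ times;
- (F2) a client's move violates the bounds of Lemma 2(1);
- (F3) a patron's Rule 2 move allocates more than $C$ to a channel and leaves that channel safe;
- (F4) more than $\ell$ ignitions occur.

We stop the process at the first failure. Before a failure, Fact 1 and (F1)–(F2) give the following bounds within one cycle:

- a client's power changes by at most $\ell^3$;
- the increases of its dependence total at most $\ell^5$;
- its fuel holding exceeds the larger of $F/2$ and its starting value by at most $M^2$.

In particular, Lemmas 1 and 2 apply throughout. Every patron's support is at most $2M^{220}$, and the attack on a client is at most $2Z$.

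Let $\varphi_c=(p_c/(p_c+Z))^B$, evaluated at the start of the cycle. Then $M^{-3}\delta\le\varphi_c\le M^3\delta$.

Summing Lemma 2(2), one move of $c$ ignites $r$ specified amplifiers without failure with probability at most $(O(B^{30})\varphi_c)^r\le(\ell\varphi_c)^r$. A union bound over the times of ignition now gives, for every set $S$ of amplifiers,
$$\Pr(\text{all of }S\text{ are ignited in the cycle})\le\prod_{W\in S}\ell^4\varphi_{\mathrm{driver}(W)} .\tag{1}$$

A patron or attacker *abandons* its client if its move changes the client from favorable to unfavorable.

**Lemma 3 (Channels).** The following hold before a failure.

1. While some amplifier of a channel has not been ignited in the current cycle, that amplifier stays dormant. The channel then stays safe and costs its patron or attacker more than $K$.
2. An abandonment completes both channels of the mover. Suppose the mover currently allocates $x$ to its client and one channel costs it more than $C$. Then it abandons with probability at most $2x/C$.
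3. Suppose both channels cost a patron at most $C$. Conditional on abandonment, its new support takes each value in $\{0,\dots,x-1\}$ with probability $(1+o(1))/x$.

*Proof.* A dormant amplifier cannot afford 16 cells. It also cannot afford 15 cells together with a channel costing at least $C$. So it has no improving move while its channel costs at least $C$.

Consider a patron channel with a dormant amplifier. Until it is first completed, the helper allocates nothing to it. The patron, the client, and the dormant amplifier each allocate at most $C$. The total is at most $19C$, so the channel costs everyone more than $K$ and cannot be completed.

An attacker channel with a dormant amplifier receives at most $17C$. It costs the attacker at least $18C$ and the amplifier at least $3C$. This proves Statement 1.

An abandonment is a Rule 2 move that loses one favorable neighbor, so it must gain both channels. Let their costs be $a\le b$, where $a+b\le K$. Fix the mover's allocations to its client and channels, leaving power $r$. The number of full allocations with these values is $\binom{r+\ell}{\ell}$ for a patron and $1$ for an attacker. Both weights are nondecreasing in $r$.

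There are at most $x$ abandoning choices, each with $r\le K-a-b$. If $b>C$, the mover can instead keep $x$, complete the cheaper channel, and put any amount up to $C/2$ on the other. These choices are improving and have $r\ge K-a-b$, since $x\le C/2$. This proves Statement 2.

If $b\le C$, the weights of the abandoning choices differ by a factor $1+O(\ell x/K)=1+o(1)$. This proves Statement 3. ∎

An attacker's channels always cost it at least $3C$. Hence each activation of an attacker is an abandonment with probability at most $4Z/C=4\delta^2$.

**Lemma 4 (Return to a quiet state).** A cycle fails with negligible probability, uniformly over good starting states.

The proof is in Appendix II.

### B. Events within one cycle

Call a cycle *crowded* if any of the following occurs:

- at least five distinct amplifiers are ignited;
- at least three are ignited, and an attacker abandons;
- a patron abandons when one of its channels costs it more than $C$.

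By (1) and Lemma 3(2), the probability of this event is at most
$$(17\ell^4M^4\delta)^5+16\ell^3\delta^2(17\ell^4M^4\delta)^3+M^{-500}\le\beta,\qquad \beta:=M^{-29}\delta^4 .\tag{2}$$

**Lemma 5 (Uncrowded cycles).** Until a cycle becomes crowded or fails, twins do not support each other, and one of the following holds.

1. All clients stay precarious, and no support changes.
2. A patron $P$ has abandoned a client $c$. Then $c$ is never safe, and the other clients stay precarious with unchanged support. The attacker $A_c$ uses Rule 3. Any other patron of $c$ covers the whole deficit if activated while $c$ is in danger, and otherwise keeps its support.
3. An attacker $A_c$ has abandoned $c$. Then $c$ is never in danger, the other clients stay precarious, and no support changes.

*Proof.* A precarious client that supports no one cannot start doing so without entering danger. So the first change in a client's safety is an abandonment.

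By Lemma 3, an abandonment by a patron requires all four of its amplifiers to have been ignited. An abandonment by an attacker requires both of its amplifiers. In either case, igniting one more amplifier makes the cycle crowded. All other channels therefore remain unaffordable, and the claims follow from Rules 1–3 and Fact 1. ∎

For a patron $P$, let $a_P$ be the probability that $P$ makes the first abandonment of the cycle and that, just after it, the cycle is neither crowded nor failed. Define $b_c$ in the same way for $A_c$.

**Lemma 6 (Rates of abandonment).** At a good state, every client $c$ and every patron $P$ giving it positive support satisfy
$$\Omega(\varphi_c^4)\le a_P\le\ell^{16}\varphi_c^4,\qquad \Omega(\varphi_{c^*}^2\delta^2)\le b_c\le\ell^{12}\varphi_{c^*}^2\delta^2 .$$

**Lemma 7 (Resets).** Fix a good state and a client $c$, and let $\sigma_c$ be its support at that state.

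1. With probability $\Omega(M^{-213})$, the next cycle does not fail and contains a move that lowers $R_c$ by at least $\sigma_c/(4M)$.
2. With probability $\Omega(M^{-650})$, it does not fail and contains an escape by $c$.

These lemmas are proved in Appendices III and IV.

### C. Drift of power and support

Let $\varepsilon=\ell^{-8}$. Define $f(0)=0$, $f(1)=1$, and $f(x)=2-\varepsilon$ for $x\ge2$. For a client $c$, put
$$\Phi_c=f(D_c)+\sum_{P\text{ patron of }c}f(x_{Pc}).$$
At a quiet state, $\sigma_c\ge1$ if and only if $\Phi_c\ge1$.

We record all changes over a failed cycle as zero. By Lemma 4, this alters the expectations below only negligibly.

Say that a quantity has *upward drift* at a good state if its change over the next cycle is at least $G-H$, for random variables $G,H\in[0,\ell^5]$ with $\mathbb EG\ge\frac32\mathbb EH$.

**Lemma 8 (Power).** At a good state, $p_c$ has upward drift if $p_c\le\pi_{-2}$, and $-p_c$ has upward drift if $p_c\ge\pi_2$.

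*Proof.* By Lemma 5, an uncrowded cycle can raise $p_c$ only if $A_c$ abandons. It can lower $p_c$ only if a patron of $c$ abandons. The total gain and the total loss are each at most $\ell^3$.

After $A_c$ abandons, $c$ is the next to move among the clients and $A_c$ with probability $1/5$, and it then gains a unit. After a patron abandons, $c$ is the next client or operator to move with probability $\Omega(1/M)$, and it then loses a unit.

If $p_c\le\pi_{-2}$, Lemma 6 and (2) give
$$\mathbb E[\text{gain}]=\Omega(M^{-6}\delta^4),\qquad \mathbb E[\text{loss}]\le\ell^3(\ell^{16}M^{-7}\delta^4+\beta).$$
If $p_c\ge\pi_2$, they give
$$\mathbb E[\text{loss}]=\Omega(M^{7}\delta^4),\qquad \mathbb E[\text{gain}]\le\ell^3(\ell^{12}M^{6}\delta^4+\beta).$$
Since $M=\ell^{50}$, in each case the second expectation is of smaller order than the first. ∎

**Lemma 9 (Support).** A cycle without failure changes $\Phi_c$ by at most $4\ell^4$. At a good state with $\Phi_c\le L$, the quantity $\Phi_c$ has upward drift.

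*Proof.* At most $\ell$ patrons have an ignited amplifier. Every other patron changes its support only by ending a period of danger. By Fact 1, each such period begins with a move by one of the former patrons or by the twin. There are thus at most $(\ell+1)\ell^3$ periods, and at most $2\ell^4$ patrons change their support. This proves the first claim.

Now suppose $\Phi_c\le L$, so at most $L$ patrons initially support $c$.

*A bound on later losses.* Consider any moment in case 2 of Lemma 5. At most $2\ell^3$ periods of danger remain, and at most $2L$ patrons have positive support at any time.

An abandonment does not lower $\Phi_c$, because $f$ is subadditive. During a period of danger, consider the next country to move among $c$, $A_c$, and the $M$ patrons. Except with probability $3L/M$, it is a patron other than $P$ with zero support. The period then ends with $\Phi_c$ unchanged.

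Hence $\Phi_c$ decreases before the cycle ends or becomes crowded with probability at most $6\ell^3L/M$. Such later decreases contribute at most $\kappa:=\ell^{-34}$ to the expected loss.

*Choice of $G$ and $H$.* Suppose the event defining $a_P$ occurs for a patron $P$ of $c$, whose initial support is $x$.

- If $x\ge2$ and the abandonment leaves positive support, set $G=\varepsilon$.
- If $x=1$ and $c$ moves next among the above $M+2$ countries, set $G=1-\varepsilon$.

In all other cases set $G=0$. In an uncrowded cycle, the indicated move raises $\Phi_c$ by at least $G$. Let $H=\max\{0,G-\Delta\Phi_c\}$, where $\Delta\Phi_c$ is the change over the cycle. Crowded cycles contribute at most $\ell^5\beta$ to $\mathbb EH$. It remains to consider uncrowded ones.

*Case $x\ge2$.* By Lemma 3(3), the conditional mean of $G$ is at least $\varepsilon/3$. The conditional contribution to the mean of $H$ is at most $\kappa$.

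*Case $x=1$.* After the abandonment, $D_c=1$ and $P$ gives no support. Each of the $M+2$ countries is equally likely to move next.

- If $c$ or $P$ moves, the contribution to the mean of $H$ is at most $\kappa$. Neither move lowers $\Phi_c$.
- If $A_c$ moves, it withdraws one unit with probability $1/2$, which lowers $\Phi_c$ by $1$. The contribution is at most $1/2+\kappa$.
- If another patron moves, $\Phi_c$ falls by $0$, $\varepsilon$, or $1$, according as that patron's support was $0$, $1$, or at least $2$.

Once $A_c$ or another patron has ended the danger, $P$ has nothing left to withdraw, and $\Phi_c$ stays constant.

Let $h$ be the number of patrons of $c$ with initial support at least $2$. In this case the conditional mean of $G$ is $(1-\varepsilon)/(M+2)$. The contribution to the mean of $H$ is at most
$$\frac{1/2+\varepsilon L+3\kappa+h}{M+2}.$$

*Summation.* Let $S_1$ and $S_2$ be the sums of $a_P$ over the patrons of $c$ with support $1$ and with support at least $2$, respectively. Up to negligible errors,
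$$\mathbb EG\ge\frac{1-\varepsilon}{M+2}S_1+\frac\varepsilon3S_2,\qquad
\mathbb EH\le\frac{1/2+o(1)}{M+2}S_1+\frac{hS_1}{M}+\kappa S_2+\ell^5\beta .$$
Lemma 6 gives $S_1\le L\ell^{16}\varphi_c^4$ and $S_2=\Omega(h\varphi_c^4)$. Therefore $hS_1/M=O(\ell^{-27})S_2=o(\varepsilon)S_2$.

At least one patron supports $c$, so $\mathbb EG=\Omega(M^{-13}\delta^4)$. This dominates $\ell^5\beta$ and the negligible errors. Hence $\mathbb EH\le(1/2+o(1))\,\mathbb EG$. ∎

### D. Proof of Theorem 1

Run $N=\lfloor e^{\alpha\ell}\rfloor$ cycles, where $\alpha>0$ is a sufficiently small constant. Stop earlier if a cycle fails or ends at a state that is not good. We show that early stopping has negligible probability. Failures are covered by Lemma 4 and a union bound.

*Power and positive support.* Consider the following quantities $Y$, each with its own interval:

- $p_c$ with $[\pi_{-3},\pi_{-2}]$;
- $-p_c$ with $[-\pi_3,-\pi_2]$;
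- $\Phi_c$ with $[1,L]$.

Each starts at or above the top of its interval and changes by at most $\ell^5$ per cycle. By Lemmas 8 and 9, each has upward drift inside its interval. There, with $\theta=1/(5\ell^5)$,
$$\mathbb E e^{-\theta\Delta Y}\le1-\theta\,\mathbb E(G-H)+\theta^2\ell^5\,\mathbb E(G+H)\le1 .$$
So $e^{-\theta Y}$ is a supermartingale during each visit to the interval. Every interval has length at least $L-1$. By optional stopping, a visit ends below the interval with probability at most
$$\exp\bigl(-\theta(L-1-\ell^5)\bigr)=e^{-\Omega(\ell^2)} .$$
There are at most $N$ visits.

*Upper bounds on support and fuel.* By Lemmas 6 and 7, the following hold for every client $c$ up to the stopping time, except with negligible probability.

- Any $M^{214}$ consecutive cycles contain the event of Lemma 7(1).
- Any $M^{651}$ consecutive cycles contain an escape by $c$ and an abandonment by $A_c$.

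A run of $M^{214}$ cycles adds at most $M^{215}$ to $R_c$. If all its cycles start with $\sigma_c\ge M^{219}$, it also removes at least $M^{218}/4$. Since $R_c=\sigma_c$ at quiet states, $\sigma_c$ stays below $M^{220}$ there.

After an escape, $c$ holds at most $F/2+\ell$ fuel targets. Its holding therefore never exceeds $F/2+O(M^{653})<0.7F$.

Thus all $N$ cycles are completed, except with negligible probability. In every $M^{651}$ consecutive cycles, client 1 is safe at some time and in danger at another. This gives $e^{\Omega(\ell)}$ disjoint intervals of the required kind. They all occur before equilibrium, because an equilibrium is absorbing.

Finally, the network has $\Theta(\ell^{35050})$ countries. Given a large $n$, choose the largest power of two $\ell$ for which the network fits, and add isolated countries of power zero. Then $\ell=\Omega(n^{1/35050})$ and $K\le Z^2\le n^2$. Since $n^\gamma=o(\ell)$, the theorem follows. ∎

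## V. Conclusion and Further Discussion

The convergence theorem for the COPS dynamics admits no bound polynomial in $n$ and $K$, even on structurally balanced networks. A short path to equilibrium always exists, but the random dynamics can avoid equilibrium for a stretched-exponential time. The cause is the coupling of power and strategy: a country that loses power while in danger comes out of danger more dependent on its friends.

The result concerns the worst case. The exponent $\gamma$ is very small and has not been optimized. The cap and the degrees grow with $n$, and the initial state is chosen. The theorem therefore says nothing about fixed caps or about the 100-node random networks simulated in [1]. It remains open whether the time can be $2^{\Omega(n)}$ with a polynomial cap.

## Appendix I. Proof of Lemma 2

The vector $z$ has $d=126M+63$ coordinates. By Rule 1, the client gives nothing to its patrons. Its decoys and its attacker stay safe whatever it does.

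Given $s=|z|+k$, the remaining power can be divided among the decoys, the attacker, and the client itself in
$$w(s)=\binom{p-s+Z}{Z}$$
ways, where $w(s)=0$ for $s>p$. We always have $w(s+1)\le qw(s)$. For $s\le3F$, we have $w(s+1)=(1-O(1/M))\,qw(s)$.

The choice $z=0$, $k=F$ increases the utility, so Rule 2 applies. Call $z$ *admissible* if it obeys Rule 1 and does not move a client that was out of danger into danger.

For admissible $z$, the move is improving exactly when $k\ge m(z)$. Here $m(z)=0$ for an escape. Otherwise, $m(z)\le k_0+d+1$ is the least nonnegative $k$ that raises the count. Hence $\Pr(z)$ is proportional to $Q(m(z),|z|)$, where
$$Q(m,s)=\sum_{k\ge m}\binom Fk w(s+k).$$
For $s\le F$ and $m\le0.85F$, the first term of this sum is at most 30 times the second. So $Q(m,s)\le31\,Q(m+1,s)$.

Let $z'$ be obtained from an admissible $z$ by setting the coordinates in $I$ to zero. Then $z'$ is admissible and $m(z')\le m(z)+|I|$. If $|z'|\le F$, it follows that
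$$\Pr(z)\le31^{|I|}q^{|z_I|}\Pr(z').\tag{3}$$
Summing over the other coordinates proves Statement 2.

Note that $q<0.53$. Taking $I$ to be all coordinates in (3) gives
$$\Pr(|z|>F)\le31^dq^{F/2}(1-\sqrt q)^{-d},$$
which is negligible. The bound on the twin's share follows from Statement 2.

Given $z$, the probabilities of consecutive values of $k$ above $\max\{m(z),F/2\}$ have ratio at most $q$. So $k\le\max\{m(z),F/2\}+\ell$, except with negligible probability. This proves Statement 1.

For $|I|=O(1)$, summing (3) gives $\Pr(z_I=0,\ |z|\le F)=\Omega(1)$. Under the hypotheses of Statement 3, raising $z_I$ from $0$ to $t$ preserves admissibility and does not increase $m(z)$. It multiplies the weight by at least $((1-O(1/M))q)^{|t|}=\Omega(q^{|t|})$. This proves Statement 3. ∎

## Appendix II. Proof of Lemma 4

During time $5\ell^2$, no client or operator is activated more than $\ell^3$ times, except with negligible probability. Given this bound, (F2) is negligible by Lemma 2. The argument for (1) bounds the probability of (F4) by $(17\ell^4M^4\delta)^{\ell}$.

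For (F3), condition on the patron's allocations to its client and its other channel, and on the given channel ending safe. Its allocation $t$ to that channel then has weight $\binom{r-t+\ell}{\ell}$ on an initial segment of $\{0,\dots,r\}$, for some $r\le K$. Hence
$$\Pr(t>C)\le\Bigl(1-\frac{C}{K+\ell+1}\Bigr)^{\ell}\le(16/17)^\ell .$$

It remains to bound the duration. Fix any stopping time in the cycle. We claim that, except with negligible probability, the next $3\ell$ time units contain an ignition, a failure, or a quiet state. We use three stages of length $\ell$, each ending early if an ignition or failure occurs.

*Stage 1: the amplifiers become dormant.* Fix a patron channel with amplifiers $W,W'$. In each unit of time, the following occurs with probability $\Omega(1)$. The driver moves and gives nothing to their cells. Then $W$, $W'$, and $W$ again are activated 16 times each, in this order, while no other enemy of the channel moves.

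An amplifier's count is now at most 16, so after its 16 activations it has no improving move. Its count is then at least 15. It therefore holds at least 14 cells and allocates less than $2C$ to the channel.

When both amplifiers allocate less than $2C$, the channel receives less than $37C$ and is safe. Consequently $W'$, and then $W$, finish with 15 cells each, and both are dormant.

For an attacker channel, one run of 16 activations after the driver's move suffices, because $2C+K<19C$.

Once all amplifiers of a channel are dormant, it costs each of them more than $C$ and costs every other operator more than $K$. They therefore stay dormant until the next ignition. After time $\ell$, all amplifiers are dormant except with negligible probability.

*Stage 2: the clients become precarious.* No channel is now affordable. Fix a pair of twins. In each unit of time, with probability $\Omega(1)$, each twin moves once and gives nothing to the other, after which a patron and the attacker of each twin move.

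The patron covers any deficit, and the attacker removes any surplus. Both twins are then precarious and support no one, and this persists.

*Stage 3: unnecessary attacks vanish.* All operators now use Rule 3. Each activation replaces an allocation to a safe cell or channel by a uniform integer between zero and its old value. After time $\ell$, that allocation has expectation at most $Ke^{-\ell/2}$. So all such allocations vanish, except with negligible probability, and the state is quiet.

This proves the claim. Apply it at the first client activation and after each of the at most $\ell$ ignitions. The first client activation occurs within time $\ell$, except with negligible probability. The cycle thus lasts at most $\ell+3\ell(\ell+1)\le5\ell^2$. ∎

## Appendix III. Proof of Lemma 6

The upper bounds follow from (1), Lemma 3, and the bound $4\delta^2$ for each activation of an attacker.

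For the lower bound on $a_P$, we prescribe the first $O(1)$ activations among the four clients, $P$, and the helpers and amplifiers of $P$. Any such order has probability $\Omega(1)$.

We also require that no other amplifier be ignited. By Lemma 2(2), this changes the probabilities below by a factor $1-o(1)$. The other operators then have no effect on the sequence.

1. Client $c$ moves. For each of the four amplifiers, it allocates $B$ to one of the 16 unheld cells and $1$ to each of the other 15. By Lemma 2(3), this has probability $\Omega(\varphi_c^4)$.

2. Each amplifier moves and completes these 16 cells. Every improving allocation completes 16 cells and leaves at most 15 units over. There are only $O(1)$ such allocations, so this has probability $\Omega(1)$.

3. Client $c$ moves, allocating $0$ to these 64 cells and $1$ to each channel of $P$. This has probability $\Omega(1)$. Each of the four amplifiers now has count zero.

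4. Each amplifier moves and allocates between $13C$ and $14C$ to its channel. It has at most $32(K+1)^{31}$ improving allocations, since it must complete one of its 32 enemies. At least $C(C/31)^{30}$ of them have the required form: complete one fixed cell and put at most $C/31$ on each other cell. So this has probability $\Omega(1)$.

5. Each helper moves. Its channel costs it at most $14C$, so it completes the channel.

6. Client $c$ moves and allocates $0$ to both channels. This has probability $\Omega(1)$.

Both channels now cost $P$ exactly one unit, and all clients are still precarious. We say that $P$ is *primed*.

Let $x\ge1$ be its support. It has three improving choices on its client and channels that keep this support, and $x$ that abandon the client. Their weights agree up to a factor $1+o(1)$. So its next move is an abandonment with probability at least $1/5$, and $a_P=\Omega(\varphi_c^4)$.

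For $A_c$, carry out Steps 1–4 with its two amplifiers and their driver $c^*$, omitting the client's allocations to the channels. This has probability $\Omega(\varphi_{c^*}^2)$.

Each channel then costs $A_c$ between $5C$ and $6C$. The attacker has $O(C)$ improving allocations, of which $y_c=\Omega(Z)$ are abandonments. Hence $b_c=\Omega(\varphi_{c^*}^2Z/C)=\Omega(\varphi_{c^*}^2\delta^2)$. ∎

## Appendix IV. Proof of Lemma 7

By Lemma 4, excluding failures changes the probabilities below only negligibly.

*Statement 1.* Prime a patron with support $x\ge\sigma_c/M$. By Appendix III and Lemma 3(3), with total probability $\Omega(\varphi_c^4)=\Omega(M^{-212})$ it then withdraws at least $x/2$.

With probability $\Omega(1/M)$, the next client or operator to move is $A_c$. By Rule 3, the new deficit is uniform between zero and the old deficit. With probability at least $1/2$, this lowers $R_c$ by at least $x/4$.

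*Statement 2.* Prime a supporting patron $P$ of $c$. Then, without moving the countries involved in that priming, prime a supporting patron $\bar P$ of $\bar c$. The two sequences use disjoint operators and targets, so together they have probability $\Omega(\varphi_c^4\varphi_{\bar c}^4)=\Omega(M^{-424})$.

With probability $\Omega(M^{-6})$, the next six clients or operators to move are $P,\bar P,\bar c,c,A_c,c$. Require the following outcomes.

1. Both patrons abandon, so both twins are in danger.
2. The twin $\bar c$ gives nothing to $c$. It loses one unit of power, so its deficit is at least $2$.
3. Client $c$ gives exactly $2$ to $\bar c$.
4. The attacker $A_c$, which uses Rule 3, lowers the deficit of $c$ to exactly $1$.
5. Client $c$ gives nothing to $\bar c$.

The fourth outcome has conditional probability $\Omega(M^{-220})$. Each of the others has conditional probability $\Omega(1)$, by Appendix III and Lemma 2(3).

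In the last move, $c$ loses one unit of power and takes back two units of support. Its safety value goes from $-1$ to $0$, so the move is an escape. The total probability is $\Omega(M^{-650})$. ∎

## References

[1] C. Zhang, Y. Li, and W. Mei, "Power allocation games on signed networks: Nash equilibria and coevolutionary dynamics," arXiv:2511.08033, 2025.

[2] Y. Li and A. S. Morse, "Game of power allocation on networks," arXiv:1610.00787, 2016.

[3] Y. Li and A. S. Morse, "Games on signed graphs," *Automatica*, vol. 140, 2022.

[4] A. E. Roth and J. H. Vande Vate, "Random paths to stability in two-sided matching," *Econometrica*, vol. 58, 1990.

[5] H. Ackermann, P. W. Goldberg, V. S. Mirrokni, H. Röglin, and B. Vöcking, "Uncoordinated two-sided matching markets," *SIAM Journal on Computing*, vol. 40, 2011.

[6] P. Penna and L. Viennot, "Independent lazy better-response dynamics on network games," arXiv:1609.08953, 2016.

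[7] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Advances in Applied Probability*, vol. 14, 1982.
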